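# Uniform Approximation by RBF Networks of Hankel Translates with Centroids in the Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu>-1/2$, $c>0$, and $\phi(x)=x^{\mu+1/2}f(x)$, with $f$ continuous on $[0,\infty[$. Marrero proved, under a growth condition, that all the Hankel translates of all the dilates of $\phi$ span a dense subspace of the weighted space $\mathscr C_{\mu,c}$ unless $f$ is an even polynomial. We show that the centroids can be confined to the interval of approximation: a set of centroids preserves this theorem if, and only if, its closure contains $[0,c]$. At the same time, the smoothing factors can be confined to any set accumulating at a point $\rho>0$, provided that $f$ is not an even polynomial on $[0,\rho c]$. The method also yields density on a ball, with centroids in that ball, for Euclidean, Dunkl, and multidimensional Hankel translates of a radial function.

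## 1. Introduction and Motivation

*1.1. RBFNNs.* A radial basis function neural network (RBFNN) on $\mathbb R^d$ is a linear combination of functions $f(r\|x-a\|)$. Here $f$ is the activation function, $a$ a centroid, and $r>0$ a smoothing factor. After the work of Park and Sandberg [1] on integrable kernels, Chen and Chen [2] proved that a continuous tempered $f$ gives uniform approximation on compacta exactly when it is not an even polynomial. Pinkus [3] obtained this criterion with no growth condition, and Liao, Fang, and Nuttle [4] relaxed continuity. In these theorems the centroids range over the whole space. For networks of ridge functions with unrestricted translations, it is also known that a set of dilations with a finite accumulation point suffices [5, Section 3].

Less is known when the centroids must lie in the set where the approximation takes place. Positive definite kernels can be treated by Hilbert space methods [6]. Without positivity, the boundary is a real obstacle. Hangelbroek and Levesley [7] proved that polyharmonic splines centred in the closed unit ball are fundamental on that ball, and found that in even dimensions this fails for certain other radii.

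*1.2. The Hankel Transformation and the Hankel Translation.* Throughout, $I=]0,\infty[$ and $\mu>-1/2$. Scalars are complex; the real case follows by taking real parts. For $\nu>-1/2$, put $c_\nu=2^\nu\Gamma(\nu+1)$, and let $\omega_\nu$ be the probability measure on $[-1,1]$ proportional to $(1-t^2)^{\nu-1/2}dt$. The normalized Bessel function is
$$j_\nu(w)=c_\nu w^{-\nu}J_\nu(w)=\int\cos(wt)\,d\omega_\nu(t).\tag{1}$$

Let $\mathcal P_s$ consist of the entire functions $G$ such that $|G(\xi^2)|\le C_N(1+|\xi|)^{-N}e^{s|\operatorname{Im}\xi|}$ on $\mathbb C$ for every $N$. By the Paley–Wiener theorem for the Hankel transformation [8], the formulas
$$G(z)=\int_0^\infty\psi(x)j_\nu(x\sqrt z)x^{2\nu+1}dx,\qquad \psi(x)=c_\nu^{-2}\int_0^\infty G(\xi^2)j_\nu(x\xi)\xi^{2\nu+1}d\xi\tag{2}$$
give a bijection between $\mathcal P_s$ and the even smooth functions supported in $[-s,s]$. The cosine transformation has the same property.

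The space $\mathscr C_\mu$ consists of the functions $\phi(x)=x^{\mu+1/2}f(x)$ with $f\in C[0,\infty[$. We call $f$ the *profile* of $\phi$. Likewise, $\mathscr C_{\mu,c}$ consists of the functions with profile in $C[0,c]$, normed by the uniform norm of the profile. Write
$$\Pi_n=\operatorname{span}\{x^{2i}:0\le i<n\},\qquad \Pi_0=\{0\},$$
and let $\pi_\mu$ be the class of functions whose profile is an even polynomial. With $[x,y]_t=(x^2+y^2-2xyt)^{1/2}$, the Hankel translation is
$$(\tau_a\phi)(x)=c_\mu^{-1}(ax)^{\mu+1/2}(T_af)(x),\qquad (T_af)(x)=\int f([x,a]_t)\,d\omega_\mu(t).\tag{3}$$
This is the usual definition through the Delsarte kernel, after a change of variable.

*1.3. RBFNNs of Hankel Translates.* Let $(\lambda_r\phi)(x)=\phi(rx)$. For $A,R\subset I$, set
$$\mathscr S(\phi;A,R)=\operatorname{span}\{\tau_a(\lambda_r\phi):a\in A,\ r\in R\}.$$
Related networks with integrable kernels were studied by Arteaga and Marrero [9, 10]. Our starting point is Marrero's theorem [11, Theorem 9]: if $\phi\in\mathscr C_\mu$ defines an absolutely regular Hankel-transformable distribution, then $\mathscr S(\phi;I,I)$ is dense in $\mathscr C_{\mu,c}$ precisely when $\phi\notin\pi_\mu$. Its proof takes a Hankel transform in the centroid variable, and so needs the whole half-line of centroids. The multidimensional case was left open in [11, Section 4].

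*1.4. Objectives.* We determine which centroids are needed, and show that few smoothing factors suffice.

(i) If $[0,c]\subset\overline A$, if $R$ accumulates at $\rho\in I$, and if the profile of $\phi$ is not an even polynomial on $[0,\rho c]$, then $\mathscr S(\phi;A,R)$ is dense in $\mathscr C_{\mu,c}$. When $A\subset]0,c]$ and $R\subset]0,\rho]$, we identify the closure for all remaining $\phi$ as well (Theorem 7).

(ii) Let $R$ have arbitrarily large accumulation points, as $R=I$ does. Then $\phi\notin\pi_\mu$ is the criterion for density if, and only if, $[0,c]\subset\overline A$ (Theorem 8). The case $A=R=I$ contains Marrero's theorem.

(iii) If the centroids fill a slightly longer interval, we characterize the admissible sequences $r_i\to\infty$ among those with small consecutive ratios (Theorem 9).

(iv) The density statement in (i) holds on balls for Euclidean, Dunkl, and multidimensional Hankel translates of radial functions (Theorem 10 and Corollary 11). In particular, it strengthens the radial theorems of [2, 3].

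The arguments are local, so no growth condition appears.

Section 2 adapts classical tools from the theory of mean periodic functions [12–14]: division of a transform by one of its zeros, transmutation to the real line, and a uniqueness theorem of Leont'ev type. The closest results in that theory are the local two-radii theorems; see [15], and [16, 17] for the Bessel convolution. They compare two convolution equations on a domain whose radius is at least the sum of the radii of the two convolutors, and this bound is sharp [17]. With centroids in $[0,c]$, the equations for $r<r'$ are both available only up to radius $2rc$, which is less than $rc+r'c$. The main new step, Proposition 6 in Section 3, overcomes this deficit by comparing two orders of vanishing as $r'-r\to0$. Section 4 treats several variables.

## 2. Hankel Convolution Equations on a Bounded Interval

Fix $f\in C[0,\infty[$ and an integer $\ell\ge0$. The one-dimensional theorems use only $\ell=0$; the other values are needed in Section 4. Let $P_\ell$ be the orthogonal polynomial of degree $\ell$ for $\omega_\mu$, with $P_\ell(1)=1$, and put
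$$k(x,y)=k_\ell(x,y)=\int f([x,y]_t)P_\ell(t)\,d\omega_\mu(t),\qquad E(x,z)=\frac{(x/2)^\ell}{(\mu+1)_\ell}\,j_{\mu+\ell}(x\sqrt z).$$
The kernel $k$ is continuous and symmetric on $[0,\infty[^2$. The function $E$ is entire in $z$ and satisfies $LE(\cdot,z)=zE(\cdot,z)$, where
$$L=-D^2-\frac{2\mu+1}{x}D+\frac{\ell(\ell+2\mu)}{x^2}.$$
This operator is formally symmetric with respect to $x^{2\mu+1}dx$. Gegenbauer's product formula [18, §11.41] reads
$$\int j_\mu([x,y]_t\sqrt z)P_\ell(t)\,d\omega_\mu(t)=z^\ell E(x,z)E(y,z).\tag{4}$$

Let $\mathcal M_s$ be the space of complex Borel measures on $[0,s]$, and let $\mathcal M=\bigcup_{s>0}\mathcal M_s$. For $\alpha,\beta\in\mathcal M$, define
$$\hat\alpha(z)=\int E(x,z)\,d\alpha(x),\qquad U_\alpha(y)=\int k(x,y)\,d\alpha(x),$$
$$B(\alpha,\beta)=\int U_\alpha\,d\beta=\int U_\beta\,d\alpha.$$
The $i$th Taylor coefficient of $\hat\alpha$ is a nonzero multiple of $\int x^{\ell+2i}d\alpha$.

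In the same way, $G(z)=\int j_\mu(x\sqrt z)\,d\eta(x)$ determines the even moments of $\eta\in\mathcal M$, and hence $\eta$ itself. Thus $\Lambda(G)=\int f\,d\eta$ is a well-defined linear functional on such transforms. Taking for $\eta$ the image of $P_\ell(t)\,d\omega_\mu(t)\,d\alpha(x)\,d\beta(y)$ under $[x,y]_t$, we obtain from (4)
$$B(\alpha,\beta)=\Lambda(z^\ell\hat\alpha\hat\beta).\tag{5}$$
In particular, $B(\alpha,\beta)$ depends only on the product $\hat\alpha\hat\beta$, and $U_\alpha$ depends only on $\hat\alpha$.

**Lemma 1.** *Let $\alpha\in\mathcal M_s$, and suppose that $\hat\alpha$ vanishes to order at least $m\ge1$ at $\zeta\ne0$. There is $\beta\in\mathcal M_s$ such that*
$$\hat\alpha(z)=(z-\zeta)^m\hat\beta(z),\qquad |\beta|([s-\varepsilon,s])=O(\varepsilon^{2m})\quad(\varepsilon\to0+).$$

*Proof.* Let $u_1=E(\cdot,\zeta)$. Choose a solution $u_2$ of $Lu_2=\zeta u_2$ on $I$ with $x^{2\mu+1}(u_1'u_2-u_1u_2')=1$. The indicial exponents at the origin are $\ell$ and $-\ell-2\mu$, and $2\mu+1>0$. Hence $u_1=O(x^\ell)$ and, allowing for a logarithm, $u_2=O(x^{-\ell-2\mu-1})$. It follows that
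$$\mathcal G(x,y)=y^{2\mu+1}u_1(\min\{x,y\})\,u_2(\max\{x,y\})$$
is bounded on $[0,s]\times]0,s]$.

Put $u=E(\cdot,z)$ and $W_i=y^{2\mu+1}(uu_i'-u'u_i)$. Then
$$W_i'=(z-\zeta)y^{2\mu+1}uu_i,\qquad W_1(0+)=0,\qquad u_2W_1-u_1W_2=u.$$
Splitting the integral at $y=x$ gives
$$(z-\zeta)\int_0^s\mathcal G(x,y)E(y,z)\,dy=E(x,z)+W_2(s)u_1(x)$$
for $0<x\le s$, and for $x=0$ by dominated convergence. Integrate against $\alpha$ and use $\int u_1\,d\alpha=0$. We find that the measure $\beta_1$ with density $v(y)=\int\mathcal G(x,y)\,d\alpha(x)$ satisfies $(z-\zeta)\hat\beta_1=\hat\alpha$. The same cancellation gives
$$v(y)=y^{2\mu+1}\int_{]y,s]}\bigl(u_1(y)u_2(x)-u_2(y)u_1(x)\bigr)\,d\alpha(x).$$
For $y\ge s/2$, the integrand is $O(x-y)$. Therefore
$$|\beta_1|([s-\varepsilon,s])\le C\varepsilon^2|\alpha|([s-\varepsilon,s])\qquad(0<\varepsilon<s/2).$$
Applying this construction $m$ times proves the lemma. □

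**Lemma 2.** *Let $\gamma,\alpha\in\mathcal M$ satisfy $\hat\gamma=(z-\zeta)^m\hat\alpha$, with $\zeta\ne0$ and $m\ge1$.*

(i) *$U_\alpha\in C^{2m}(I)$, and $(L-\zeta)^mU_\alpha=U_\gamma$ on $I$.*

(ii) *If $U_\gamma=0$ on $[0,b]$, where $b>0$, then there are constants $C_i$ such that*
$$U_\alpha(y)=\sum_{i=0}^{m-1}C_i\,\partial_z^iE(y,\zeta)\qquad(0\le y\le b).$$

*Proof.* For $\psi\in C_c^\infty(I)$, let $\beta$ and $\beta'$ have densities $\psi$ and $(L-\zeta)^m\psi$ with respect to $y^{2\mu+1}dy$. Integration by parts gives $\widehat{\beta'}=(z-\zeta)^m\hat\beta$, so $B(\alpha,\beta')=B(\gamma,\beta)$ by (5). This is the equation in (i), in the sense of distributions. It is an ordinary differential equation of order $2m$, nonsingular on $I$, with continuous right-hand side. Hence $U_\alpha\in C^{2m}(I)$.

For (ii), suppose that $\beta\in\mathcal M_b$ satisfies $\hat\beta^{(i)}(\zeta)=0$ for $0\le i<m$. By Lemma 1, $\hat\beta=(z-\zeta)^m\hat\beta_1$ with $\beta_1\in\mathcal M_b$. Thus $B(\alpha,\beta)=B(\gamma,\beta_1)=0$. Consequently, on $\mathcal M_b$, the functional $B(\alpha,\cdot)$ is a linear combination of the $m$ functionals $\beta\mapsto\hat\beta^{(i)}(\zeta)$. Evaluating at point masses gives (ii). □

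**Definition 3.** Let $b>0$ and $\gamma\in\mathcal M_s$, with $\hat\gamma\not\equiv0$ and $U_\gamma=0$ on $[0,b]$. For $\zeta\ne0$, let $m\ge0$ be the order of $\hat\gamma$ at $\zeta$. Denote by $\gamma^\zeta\in\mathcal M_s$ the measure with transform $\hat\gamma/(z-\zeta)^m$ supplied by Lemma 1, with $\gamma^\zeta=\gamma$ if $m=0$. The *local spectrum* is
$$\operatorname{sp}(\gamma,b)=\{\zeta\ne0:U_{\gamma^\zeta}\not\equiv0\text{ on }[0,b]\}.$$

This set consists of zeros of $\hat\gamma$. We shall show that it can be empty only if $f$ is a polynomial on an initial interval. The corresponding fact on the real line is a form of Leont'ev's uniqueness theorem (cf. [14]). We prove the version we need by the Carleman transform method [13].

For a compactly supported measure $\theta$ on $\mathbb R$, write
$$\tilde\theta(z)=\int\cos(t\sqrt z)\,d\theta(t),\qquad \mathcal L\theta(w)=\int e^{-wt}d\theta(t).$$
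If $\theta\neq0$ and $t_0=\min\operatorname{supp}\theta$, the Ahlfors–Heins theorem [19, Chapter 7] gives
$$\log|\mathcal L\theta(w)|=(-t_0+o(1))\operatorname{Re}w\tag{6}$$
as $w\to\infty$ along almost every ray from the origin in the right half-plane.

**Lemma 4.** *Let $g\in C(\mathbb R)$ be even, and let $\sigma\ne0$ be an even compactly supported measure. Put $h=\max\operatorname{supp}\sigma$ and $F=\tilde\sigma$, and let $n$ be the order of $F$ at $0$. Assume the following.*

(i) *$g*\sigma=0$ on $[-\delta,\delta]$, where $\delta>0$.*

(ii) *$\int g\,d\theta=0$ whenever $\theta$ is even, has compact support, and $\tilde\theta$ is a linear combination of entire functions of the form $F(z)/(z-\zeta)^i$, with $\zeta\ne0$ and $i\ge1$.*

*Then $g$ agrees on $[-h-\delta,h+\delta]$ with an element of $\Pi_n$.*

*Proof.* Put $T=h+\delta$, $g_+=g\mathbf 1_{[0,T]}$, and $u=g_+*\sigma$. By evenness and (i), $u(t)+u(-t)=0$ for almost every $|t|\le\delta$. Let $v$ be the odd function equal to $u$ on $]-\infty,0[$. Then $u-v$ is bounded, has compact support, and vanishes almost everywhere on $]-\infty,\delta]$. With $S(w)=\mathcal L\sigma(w)=F(-w^2)$ and $V=\mathcal Lv$, we obtain
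$$S(w)\,\mathcal Lg_+(w)=V(w)+O(e^{-\delta\operatorname{Re}w})\qquad(\operatorname{Re}w\ge0).\tag{7}$$

For $t>0$ we have $u(-t)=\int_{s\ge t}g(s-t)\,d\sigma(s)$. Fubini's theorem therefore gives
$$V(w)=\int_{\mathbb R}g(y)\theta_w(y)\,dy,\qquad \theta_w(y)=\int_{s>|y|}\sinh\bigl(w(s-|y|)\bigr)\,d\sigma(s).$$
The elementary identity
$$\int_0^s\cos(y\sqrt z)\sinh\bigl(w(s-y)\bigr)\,dy=w\,\frac{\cosh(ws)-\cos(s\sqrt z)}{w^2+z}$$
shows that $\tilde\theta_w(z)=w(S(w)-F(z))/(w^2+z)$.

Let $w_0\ne0$ be a zero of $S$ of order $m$. The derivatives of $\tilde\theta_w$ with respect to $w$ at $w_0$, of orders less than $m$, are linear combinations of $F(z)/(z+w_0^2)^i$, $1\le i\le m$. By (ii), $V$ vanishes to order at least $m$ at $w_0$. Hence
$$Q(w)=w^{2n}V(w)/S(w)$$
is entire and odd. By Lindelöf's theorem on entire quotients of functions of exponential type, $Q$ has exponential type.

From (6) and (7), along almost every ray in the right half-plane,
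$$\mathcal Lg_+(w)-w^{-2n}Q(w)=O\bigl(e^{-(T-\varepsilon)\operatorname{Re}w}\bigr)\quad\text{for every }\varepsilon>0.\tag{8}$$
Thus $Q(w)=o(|w|^{2n})$ on these rays and on their opposites. Two of the resulting lines divide the plane into sectors of opening less than $\pi$. The Phragmén–Lindelöf principle shows that $Q$ is an odd polynomial of degree less than $2n$. Consequently,
$$w^{-2n}Q(w)=\int_0^\infty p(t)e^{-wt}dt$$
for some $p\in\Pi_n$. The part of this integral over $t>T$ is $O(e^{-T\operatorname{Re}w})$, so the Laplace transform of $(g-p)\mathbf 1_{[0,T]}$ also satisfies the bound in (8). By (6), this forces $g=p$ on $[0,T]$. □

**Theorem 5.** *Let $\gamma$ and $b$ be as in Definition 3. Put $h=\max\operatorname{supp}\gamma$, and let $n$ be the order of $\hat\gamma$ at $0$. If $\operatorname{sp}(\gamma,b)=\emptyset$, then $f$ agrees on $[0,b+h]$ with an element of $\Pi_{\ell+n}$.*

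*Proof.* Let $\nu=\mu+\ell$. By (1), $\hat\gamma=\tilde\sigma$ for a nonzero even measure $\sigma$ on $[-h,h]$. On $I$, its density is a nonzero constant times the Abel integral
$$\int_{x>t}(x^2-t^2)^{\nu-1/2}x^{\ell-2\nu}\,d\gamma(x).$$
If this vanishes for almost all $t>h'\ge0$, Abel inversion gives $\gamma=0$ on $]h',\infty[$. Hence $\max\operatorname{supp}\sigma=h$.

Fix $\Psi\in\mathcal P_1$ with $\Psi(0)=1$. For $0<\varepsilon<b$, put $\Psi_\varepsilon(z)=\Psi(\varepsilon^2z)$ and
$$g(t)=\Lambda\bigl(z^\ell\Psi_\varepsilon(z)\cos(t\sqrt z)\bigr).$$
By (2), for every $s>0$ there is a bounded function $f_s$ such that
$$\Lambda(G)=\int_0^\infty G(\xi^2)f_s(\xi)\xi^{2\mu+1}d\xi\qquad(G\in\mathcal P_s),\tag{9}$$
namely $f_s(\xi)=c_\mu^{-2}\int_0^sf(x)j_\mu(x\xi)x^{2\mu+1}dx$. Thus $g$ is even and continuous, and for every even compactly supported measure $\theta$,
$$(g*\theta)(t)=\Lambda\bigl(z^\ell\tilde\theta(z)\Psi_\varepsilon(z)\cos(t\sqrt z)\bigr).\tag{10}$$

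If $|t|\le b-\varepsilon$, then $\Psi_\varepsilon(z)\cos(t\sqrt z)\in\mathcal P_b$. By (2) with order $\nu$, this function is $\hat\beta$ for some $\beta\in\mathcal M_b$. Hence (5) and (10) give $g*\theta=0$ on $[-b+\varepsilon,b-\varepsilon]$ whenever $\tilde\theta=\hat\alpha$ and $U_\alpha=0$ on $[0,b]$.

This applies to $\alpha=\gamma$. Since the local spectrum is empty, Lemmas 1 and 2(i) show that every entire quotient $\hat\gamma/(z-\zeta)^i$, $\zeta\neq0$, is also the transform of such an $\alpha$. Both hypotheses of Lemma 4 therefore hold, with $\delta=b-\varepsilon$. So $g$ agrees with an element of $\Pi_n$ for $|t|\le b+h-\varepsilon$.

Let $0<s<b+h$ and $G\in\mathcal P_s$. Write $G=\tilde\varphi$, with $\varphi$ even, smooth, and supported in $[-s,s]$. For small $\varepsilon$, (10) gives
$$\Lambda(z^{\ell+n}\Psi_\varepsilon G)=(-1)^n\int g\,\varphi^{(2n)}dt=0.$$
Letting $\varepsilon\to0$ and using (9), we get $\Lambda(z^{\ell+n}G)=0$. By (2), this says that, with respect to $x^{2\mu+1}dx$ on $[0,s]$, the function $f$ is orthogonal to every even test function supported in $[-s,s]$ that is orthogonal to $\Pi_{\ell+n}$. As $\Pi_{\ell+n}$ is finite-dimensional, $f$ agrees on $[0,s]$ with one of its elements. Finally, let $s\to b+h$. □

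## 3. Local Nonpolynomiality of the Activation Function

Let $\gamma_r$ denote the image of a measure $\gamma$ under $x\mapsto rx$. Then
$$\hat\gamma_r(z)=r^\ell\hat\gamma(r^2z),\qquad U_{\gamma_r}(ra)=\int k(rx,ra)\,d\gamma(x).\tag{11}$$
The next result is the key to the paper. Note that the support of $\gamma$ may reach the endpoint $b$.

**Proposition 6.** *Let $\gamma\in\mathcal M_b$, with $\hat\gamma\not\equiv0$, and let $R\subset I$ accumulate at $\rho\in I$. Suppose that*
$$\int k_\ell(rx,ra)\,d\gamma(x)=0\qquad(0\le a\le b,\ r\in R).\tag{12}$$
*With $h$ and $n$ as in Theorem 5, $f$ agrees on $[0,\rho(b+h)]$ with an element of $\Pi_{\ell+n}$.*

*Proof.* Replacing $(\gamma,b,R)$ by $(\gamma_\rho,\rho b,R/\rho)$, we may assume $\rho=1$. By (11), $U_{\gamma_r}=0$ on $[0,rb]$ for $r\in R$. By continuity, (12) also holds at $r=1$, so $U_\gamma=0$ on $[0,b]$. In view of Theorem 5, it suffices to prove that $\operatorname{sp}(\gamma,b)$ is empty.

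Let $\zeta\ne0$ be a zero of $\hat\gamma$ of order $m\ge1$, and let $\alpha=\gamma^\zeta\in\mathcal M_b$. By Lemma 2(ii), $U_\alpha$ agrees on $[0,b]$ with a function
$$q(y)=\sum_{i=0}^{m-1}C_i\,\partial_z^iE(y,\zeta)\qquad(y\ge0).$$
Consider the analytic function
$$\Phi(r)=\int q\,d\gamma_r=\sum_{i=0}^{m-1}C_i\,r^{\ell+2i}\,\hat\gamma^{(i)}(r^2\zeta).$$
Since $\zeta\ne0$, the function $\hat\gamma^{(i)}(r^2\zeta)$ has a zero of exact order $m-i$ at $r=1$. These orders are distinct. Hence, unless all the $C_i$ vanish, $\Phi$ has a zero of order at most $m$ at $r=1$.

On the other hand, the symmetry of $B$ gives
$$\Phi(r)=\int U_{\gamma_r}\,d\alpha-\int(U_\alpha-q)\,d\gamma_r.\tag{13}$$
We estimate both integrals as $r\to1$ within $R$.

The functions $U_{\gamma_r}$ are uniformly bounded on $[0,b]$ and vanish on $[0,rb]$. The first integral is therefore zero if $r>1$. If $r<1$, its modulus is at most $C|\alpha|([rb,b])$, which is $O((1-r)^{2m})$ by Lemma 1.

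The function $U_\alpha-q$ vanishes on $[0,b]$ and belongs to $C^{2m}(I)$ by Lemma 2(i). It is thus $O(|y-b|^{2m})$ near $b$. Since $\gamma_r\in\mathcal M_{rb}$ has total variation independent of $r$, the second integral is zero if $r<1$ and is $O((r-1)^{2m})$ if $r>1$.

It follows that $\Phi(r)=O(|r-1|^{2m})$ along a sequence of points $r\ne1$ tending to $1$. As $2m>m$, all the $C_i$ vanish. Hence $\zeta\notin\operatorname{sp}(\gamma,b)$. □

For the rest of this section, $\ell=0$. By (3), the profile of $\tau_a(\lambda_r\phi)$ is a positive multiple of $k_0(rx,ra)$. We identify the dual of $\mathscr C_{\mu,c}$ with $\mathcal M_c$, acting on profiles. If $[0,b]\subset\overline A$, then every measure annihilating $\mathscr S(\phi;A,R)$ satisfies (12), by continuity in $a$.

**Theorem 7.** *Let $\phi\in\mathscr C_\mu$ have profile $f$, and let $0<c\le b<\infty$. Let $A,R\subset I$, and suppose that $[0,b]\subset\overline A$ and that $R$ accumulates at $\rho\in I$.*

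(i) *If $f$ is not an even polynomial on $[0,\rho b]$, then $\mathscr S(\phi;A,R)$ is dense in $\mathscr C_{\mu,c}$.*

(ii) *Suppose that $f$ agrees on $[0,\rho b]$ with an even polynomial $p$, and that $A\subset]0,b]$ and $R\subset]0,\rho]$. Let $N\ge0$ be the least integer with $p\in\Pi_N$. Let $h_0$ be the largest number in $[0,c]$ such that $f=p$ on $[0,\rho(b+h_0)]$. Then the closure of $\mathscr S(\phi;A,R)$ in $\mathscr C_{\mu,c}$ consists exactly of the functions whose profile agrees on $[0,h_0]$ with an element of $\Pi_N$.*

*Proof.* A nonzero annihilating measure $\gamma\in\mathcal M_c\subset\mathcal M_b$ has $\hat\gamma\not\equiv0$, so Proposition 6 applies to it. In case (i) no such measure can exist, and the Hahn–Banach theorem gives density.

In case (ii), let $X$ be the closed subspace described in the statement. For $x\le h_0$, $a\in A$, and $r\in R$, we have $r[x,a]_t\le\rho(b+h_0)$. Hence
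$$k_0(rx,ra)=\int p(r[x,a]_t)\,d\omega_\mu(t).$$
The right-hand side belongs to $\Pi_N$ as a function of $x$, because $\omega_\mu$ is even. Thus $\mathscr S(\phi;A,R)\subset X$.

Conversely, let $\gamma\ne0$ annihilate $\mathscr S(\phi;A,R)$. Proposition 6 shows that $f=p$ on $[0,\rho(b+h)]$ and that $p\in\Pi_n$. So $h\le h_0$ and $N\le n$. By the definition of $n$, the measure $\gamma$ annihilates $\Pi_n$. Being supported in $[0,h_0]$, it annihilates $X$. The Hahn–Banach theorem completes the proof. □

We can now describe all the admissible sets of centroids.

**Theorem 8.** *Let $c\in I$ and $A\subset I$, and let $R\subset I$ have arbitrarily large accumulation points in $I$. The following are equivalent.*

(i) *For every $\phi\in\mathscr C_\mu$, the space $\mathscr S(\phi;A,R)$ is dense in $\mathscr C_{\mu,c}$ if, and only if, $\phi\notin\pi_\mu$.*

(ii) *$\mathscr S(\phi;A,R)$ is dense in $\mathscr C_{\mu,c}$ for every $\phi\in\mathscr C_\mu\setminus\pi_\mu$ of polynomial growth.*

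(iii) *$[0,c]\subset\overline A$.*

*Proof.* Assume (iii). If $\phi\notin\pi_\mu$, its profile is not an even polynomial on $[0,\rho c]$ for large $\rho$, so Theorem 7(i) applies with $b=c$. If the profile lies in some $\Pi_N$, so do the profiles of all the networks, and density fails. This proves (i). Clearly (i) implies (ii).

Suppose that (iii) fails, and choose a nonempty open interval $J\subset]0,c[$ disjoint from $A$. Take an integer $N$ with $s=2N-2\mu-2>0$, and put
$$f(x)=\begin{cases}x^s,&\mu\notin\mathbb Z,\\ x^s\log x,&\mu\in\mathbb Z.\end{cases}$$
This profile is continuous on $[0,\infty[$, has polynomial growth, and is not an even polynomial. We have
$$L^Nx^u=(-1)^Nx^{u-2N}\prod_{i=0}^{N-1}(u-2i)(u-2i+2\mu).$$
The product vanishes at $u=s$, and the zero is double if $\mu\in\mathbb Z$. Hence $L^N[f(r\,\cdot)]=0$ on $I$ for every $r>0$.

Choose $0\ne\psi\in C_c^\infty(J)$. The operator $T_a$ is symmetric with respect to $x^{2\mu+1}dx$, preserves even test functions, and commutes with $L$ on them [8]. For $a\in A$, the inequality $|[x,a]_t-a|\le x$ shows that $T_a\psi$ vanishes near $0$, so $T_a\psi\in C_c^\infty(I)$. Integration by parts yields
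$$\int_0^ck_0(rx,ra)(L^N\psi)(x)\,x^{2\mu+1}dx=\int_0^\infty f(rx)(L^NT_a\psi)(x)\,x^{2\mu+1}dx=0.$$
Finally, $L^N\psi\ne0$ by uniqueness for ordinary differential equations. Thus a nonzero measure annihilates $\mathscr S(\phi;A,I)$, and (ii) fails. □

When $b>c$, the smoothing factors need not accumulate. In this case one can argue as in the local two-radii theorems.

**Theorem 9.** *Let $0<c<b$, and let $A\subset I$ satisfy $[0,b]\subset\overline A$. Let $R=\{r_1<r_2<\cdots\}\subset I$, with $r_i\to\infty$ and $r_{i+1}/r_i\le b/c$ for all $i$. Then $\mathscr S(\phi;A,R)$ is dense in $\mathscr C_{\mu,c}$ for every $\phi\in\mathscr C_\mu\setminus\pi_\mu$ if, and only if, no nonzero entire function of exponential type, bounded on $\mathbb R$, vanishes on $R$.*

*Proof.* Suppose that such a function $H$ exists. Take $0\ne\Psi\in\mathcal P_1$ and define $G(\xi^2)=H(\xi)H(-\xi)\Psi(\xi^2)$. Then $0\neq G\in\mathcal P_s$ for some $s$, so $G=\hat\beta$ with $0\ne\beta\in\mathcal M_s$. Let $f(x)=j_\mu(sx/c)$ and $\gamma=\beta_{c/s}\in\mathcal M_c$. By (4),
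$$\int k_0(rx,ra)\,d\gamma(x)=f(ra)\,G(r^2)=0\qquad(a\in I,\ r\in R).$$
Thus density fails for this nonpolynomial profile.

Conversely, let $\phi\notin\pi_\mu$, and let $0\ne\gamma\in\mathcal M_c$ annihilate $\mathscr S(\phi;A,R)$. We claim that $\operatorname{sp}(\gamma_r,rb)$ does not depend on $r\in R$.

Let $r,r'$ be consecutive elements of $R$, in either order, and let $0\ne\zeta\notin\operatorname{sp}(\gamma_{r'},r'b)$. The measure $\beta=(\gamma_{r'})^\zeta$ lies in $\mathcal M_{r'c}\subset\mathcal M_{rb}$. It satisfies $\hat\beta(\zeta)\ne0$ and $U_\beta=0$ on $[0,r'b]$. Let $m$ be the order of $\hat\gamma_r$ at $\zeta$, and choose $\alpha_i\in\mathcal M_{rc}\subset\mathcal M_{r'b}$ with $\hat\alpha_i=\hat\gamma_r/(z-\zeta)^i$, for $0\le i\le m$. We know that $U_{\alpha_0}=0$ on $[0,rb]$. If $U_{\alpha_{i-1}}=0$ there, Lemma 2(ii) gives $U_{\alpha_i}=CE(\cdot,\zeta)$ on that interval, and
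$$C\hat\beta(\zeta)=\int U_{\alpha_i}\,d\beta=\int U_\beta\,d\alpha_i=0.$$
By induction, $\zeta\notin\operatorname{sp}(\gamma_r,rb)$. This proves the claim.

By Theorem 5, applied with large $r$, the common spectrum contains a point $\zeta$. The nonzero function $H_0(\xi)=\hat\gamma(\xi^2)$ has exponential type, is bounded on $\mathbb R$, and vanishes on $\sqrt\zeta\,R$. If $\zeta>0$, take $H(\xi)=H_0(\sqrt\zeta\,\xi)$. Otherwise $\sqrt\zeta$ is not real. The zeros $w\neq0$ of $H_0$ satisfy $\sum|\operatorname{Im}(1/w)|<\infty$ [19, §6.3], so $\sum1/r_i<\infty$. We may then take
$$H(\xi)=\prod_{i\ge1}\frac{\sin(\pi\xi/r_i)}{\pi\xi/r_i}.\qquad\square$$

For example, the set $\{i^\vartheta:i\ge i_0\}$, with $\vartheta>0$ and $i_0$ large, is admissible exactly when $\vartheta<1$. Use Jensen's formula for $\vartheta<1$, the function $\sin\pi\xi$ for $\vartheta=1$, and the last product for $\vartheta>1$.

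## 4. The Multidimensional Case

Euclidean and Hankel translates can be treated together through Dunkl theory. Let $d\ge2$, and write $\mathbb B_c=\{x\in\mathbb R^d:\|x\|\le c\}$. Fix a finite reflection group with a multiplicity function $\kappa\ge0$, and set $\mu=d/2-1+\sum_v\kappa_v$, the sum being over the positive roots.

Dunkl's intertwining operator preserves the homogeneous polynomials of each degree. By Rösler's theorem [20], it sends $p$ to $a\mapsto\int p\,d\eta_a$, where $\eta_a$ is a probability measure on $\mathbb B_{\|a\|}$. The Dunkl translate of the radial function $f(\|\cdot\|)$ is given by [21]
$$K(x,a)=\int f\Bigl(\sqrt{\|x\|^2+\|a\|^2-2x\cdot u}\Bigr)\,d\eta_a(u).$$
For $\kappa=0$, this is $f(\|x-a\|)$. Approximating $f$ locally uniformly by even polynomials shows that $K$ is jointly continuous.

We use two facts about Dunkl harmonics [22, Chapter 7]. First, every polynomial is a sum of terms $\|x\|^{2i}Y(x)$, with $Y$ a homogeneous Dunkl harmonic. Second, let $\Sigma$ be the probability measure on the unit sphere with density proportional to $\prod_v|v\cdot y|^{2\kappa_v}$. If $Y$ has degree $\ell$, $\|x'\|=1$, and $H\in C[-1,1]$, then Xu's Funk–Hecke formula [23] states that
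$$\iint H(x'\cdot u)\,d\eta_y(u)\,Y(y)\,d\Sigma(y)=Y(x')\int HP_\ell\,d\omega_\mu.$$
By homogeneity, $\eta_{ty}$ is the image of $\eta_y$ under $u\mapsto tu$. Therefore
$$\int K(sx',ty)\,Y(y)\,d\Sigma(y)=k_\ell(s,t)\,Y(x')\qquad(s,t\ge0).\tag{14}$$

**Theorem 10.** *Let $f\in C[0,\infty[$, let $A\subset\mathbb R^d$ satisfy $\mathbb B_c\subset\overline A$, and let $R\subset I$ accumulate at $\rho\in I$. If $f$ is not an even polynomial on $[0,\rho c]$, then*
$$\operatorname{span}\{x\mapsto K(rx,ra):a\in A,\ r\in R\}$$
*is dense in $C(\mathbb B_c)$. In particular, this holds for the span of the functions $f(r\|x-a\|)$. If $R$ has arbitrarily large accumulation points in $I$, density holds if, and only if, $f$ is not an even polynomial.*

*Proof.* Let $\chi$ be a measure on $\mathbb B_c$ annihilating the span. By continuity, $\int K(rx,ra)\,d\chi(x)=0$ for all $a\in\mathbb B_c$ and $r\in R$.

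Write $x=\|x\|x'$, choosing any unit vector $x'$ when $x=0$. Given a homogeneous Dunkl harmonic $Y$ of degree $\ell$, let $\gamma\in\mathcal M_c$ be the image of $Y(x')\,d\chi(x)$ under $x\mapsto\|x\|$. Put $a=ty$ and integrate against $Y(y)\,d\Sigma(y)$. By (14), $\gamma$ satisfies (12) with $b=c$. Proposition 6 forces $\hat\gamma\equiv0$, that is,
$$\int\|x\|^{2i}Y(x)\,d\chi(x)=\int s^{\ell+2i}\,d\gamma(s)=0\qquad(i\ge0).$$
Thus $\chi$ annihilates all polynomials, and $\chi=0$.

For the last assertion, take $\rho$ large if $f$ is not an even polynomial. If it is one, the span consists of polynomials of bounded degree. □

Now let $\mu_1,\dots,\mu_d>-1/2$ and $w(x)=\prod_ix_i^{\mu_i+1/2}$. For $a\in I^d$, the multidimensional Hankel translation $\tau_a$ applies the translation $\tau_{a_i}$ of order $\mu_i$ in the $i$th variable, for each $i$. Put $\mathbb B_c^+=\mathbb B_c\cap[0,\infty[^d$.

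**Corollary 11.** *Let $\phi(x)=w(x)f(\|x\|)$, with $f\in C[0,\infty[$. Let $A\subset I^d$ satisfy $\mathbb B_c^+\subset\overline A$, and let $R\subset I$ accumulate at $\rho\in I$. If $f$ is not an even polynomial on $[0,\rho c]$, then the functions $w^{-1}\tau_a(\lambda_r\phi)$, with $a\in A$ and $r\in R$, span a dense subspace of $C(\mathbb B_c^+)$. If $R$ has arbitrarily large accumulation points in $I$, density holds if, and only if, $f$ is not an even polynomial.*

*Proof.* Iterating (3), we see that $w^{-1}\tau_a(\lambda_r\phi)$ is a positive multiple of $K^+(rx,ra)$, where
$$K^+(x,a)=\int f\Bigl(\bigl(\|x\|^2+\|a\|^2-2\textstyle\sum_ix_ia_it_i\bigr)^{1/2}\Bigr)\prod_id\omega_{\mu_i}(t_i).$$
Take the group $\mathbb Z_2^d$, with $\kappa_i=\mu_i+1/2$. Then $\eta_a$ is the image of $\prod_i(1+t_i)\,d\omega_{\mu_i}(t_i)$ under $t\mapsto(a_it_i)_i$ [22, Chapter 7]. Hence $K^+(x,a)$ is the mean of $K(x,a)$ over all sign changes of the coordinates of $x$, and it is even in each $a_i$.

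Extend a function in $C(\mathbb B_c^+)$ evenly in each variable. Approximate it by Theorem 10, using all sign changes of the points of $A$ as centroids, and average the approximant over the sign changes of $x$. This proves density. The last assertion follows as in Theorem 10. □

## 5. Final Remarks

(i) In Theorem 7(i), with $b=c$, the interval $[0,\rho c]$ cannot be replaced by a longer one. Indeed, take $A=]0,c]$ and $R=]0,\rho]$. If $f$ vanishes on $[0,\rho c]$, then the profile of every network vanishes at the origin, whatever $f$ does further out.

(ii) Some condition on $R$ is unavoidable. The first part of the proof of Theorem 9 uses none of the hypotheses on $A$ or on the spacing of $R$. It shows that finite sets $R$, and also $R=\mathbb N$, fail for some $\phi\notin\pi_\mu$ even when $A=I$. We do not know whether the criterion of Theorem 9 remains valid for $b=c$ and $r_{i+1}/r_i\to1$.

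(iii) Corollary 11 settles the multidimensional problem of [11] for radial activations. For arbitrary activations, nonpolynomiality is not the right condition: a profile depending only on $x_1$ generates only profiles depending on $x_1$.
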